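# A short proof of global convergence for an inexact restoration sSQP method

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández, Pilotta and Torres combined stabilized sequential quadratic programming (sSQP) with inexact restoration to solve smooth problems with equality constraints and finite bounds. Their main theorem concerns infinite runs in which the final Hessian approximations of the outer iterations are bounded. Every primal limit point is then a Karush-Kuhn-Tucker point if the penalty parameters are bounded, and is stationary for the infeasibility otherwise. We prove this theorem directly from the algorithm, with no auxiliary results and no constraint qualification. One passage to the limit gives the stationarity condition in both cases, and one scalar inequality gives feasibility in the first. Separately, we show that the inner loop can cycle as printed, and that a sufficient decrease term makes it finite when its matrices are uniformly positive definite. The convergence proof applies with or without this term.

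**Keywords** Stabilized sequential quadratic programming · Inexact restoration · Global convergence · Augmented Lagrangian

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, and let $\Omega=[a,b]$ be a nonempty box with $a,b\in\mathbb R^n$. This note concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad x\in\Omega. \tag{1}$$

A point $x\in\Omega$ is stationary for (1), with multiplier $\lambda$, if

$$h(x)=0\quad\text{and}\quad\langle\nabla f(x)+\nabla h(x)\lambda,\,z-x\rangle\ge0\quad\forall z\in\Omega. \tag{2}$$

The failure of these conditions is measured by the natural residual

$$\sigma(x,\lambda)=\left\|\begin{bmatrix}\Pi_\Omega\big(x-\nabla f(x)-\nabla h(x)\lambda\big)-x\\ h(x)\end{bmatrix}\right\|\ \ge\ \|h(x)\|. \tag{3}$$

Wright [13] introduced the sSQP method to retain fast local convergence on degenerate problems; see also [7, 10]. Fernández, Pilotta and Torres [6] globalized it by means of inexact restoration (IR) [8, 12] and a penalty update of augmented Lagrangian type. Other globalizations appear in [9, 11, 14]. The main result of [6] is its Theorem 2, restated below as Theorem 1.

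The proof in [6] adapts the theory of safeguarded augmented Lagrangian methods [1, 3]. It uses two preparatory propositions and then treats three cases by separate limiting arguments. The closest recent analysis we know is that of Birgin, De Marchi and Mehlitz [2, Lemma 3.1, Theorems 3.6 and 3.8], who follow [5] in letting the multiplier safeguard grow. Their method keeps the penalty parameter only when the infeasibility contracts, so bounded penalties give feasibility at once. That argument does not cover [6], where the parameter is also kept when the residual improves sufficiently on its best previous value. At such iterations the infeasibility may increase.

Our proof rests on two observations. First, the safeguard confines $\lambda^k/\sqrt{\rho_k}$ to a fixed box, where $\lambda^k$ is the multiplier estimate and $\rho_k$ the penalty parameter. Hence a single limit serves for bounded and unbounded penalties. Second, the two tests for keeping $\rho_k$ imply the same perturbed contraction of the infeasibility, so there is no need to know which test holds how often. The other ingredients are standard. Division of the optimality condition by $\rho_k$ is used in [1–3, 6], and elimination of the dual variable from the sSQP subproblem appears, for instance, in [14].

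Section 2 states the algorithm and discusses whether it is well defined. Section 3 proves the theorem, using nothing from Sect. 2 except the statement of the algorithm. Section 4 contains our conclusions.

As for notation, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, $\Pi_S$ is the projection onto a closed convex set $S$, and $e=(1,\dots,1)^\top$. The matrix $\nabla h(x)\in\mathbb R^{n\times m}$ is the transposed Jacobian.

## 2 Description of the algorithm

Outer iteration $k$ works with the following functions of $X=(x,\lambda)$:

$$F_k(X)=f(x)+\frac{\|\lambda\|^2}{2\rho_k},\qquad H_k(X)=h(x)-\frac{\lambda-\lambda^k}{\rho_k},$$

$$\phi_k(X,\theta)=\theta F_k(X)+(1-\theta)\|H_k(X)\|.$$

For $\delta=0$, the method below is [6, Algorithm 2], with its quadratic subproblem written in components.

**Algorithm 1** The parameters are $\gamma,r\in(0,1)$, $\alpha_L,\alpha_U>0$, $\varepsilon,\delta\ge0$ and positive numbers $\epsilon_k\searrow0$. Put $\Lambda=[-\alpha_Le,\alpha_Ue]$.

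**Step 0:** *Initialization.* Take $X^0=(x^0,\lambda^0)\in\Omega\times\mathbb R^m$, $\rho_0>0$ and $k=0$.

**Step 1:** *Stopping criterion.* Stop if $\sigma(X^k)\le\varepsilon$.

**Step 2:** *Inner loop.* Take $X^{k,0}=X^k$ and $\theta_0\in(0,1)$. For $j=0,1,\dots$, do the following.

*Step 2.1:* Let $y$ be the primal part of $X^{k,j}$, and put $Y^{k,j}=(y,\lambda^k+\rho_kh(y))$.

*Step 2.2:* Select a symmetric positive definite matrix $Q_{k,j}$, and let $D^{k,j}=(d,u)$ solve

$$\begin{array}{ll}\underset{(d,u)}{\text{minimize}}&\langle\nabla f(y),d\rangle+\Big\langle\dfrac{\lambda^k}{\rho_k}+h(y),u\Big\rangle+\dfrac12\langle Q_{k,j}d,d\rangle+\dfrac{\|u\|^2}{2\rho_k}\\[2mm] \text{subject to}&u=\rho_k\nabla h(y)^\top d,\quad y+d\in\Omega.\end{array} \tag{4}$$

If $\|D^{k,j}\|<\epsilon_k$, go to Step 3 with $X^{k+1}=(x^{k+1},\lambda^{k+1})$ given by

$$x^{k+1}=y+d,\qquad\lambda^{k+1}=\Pi_{\sqrt{\rho_k}\Lambda}\big(\lambda^k+\rho_kh(y)+u\big). \tag{5}$$

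*Step 2.3:* Let $\theta_{j+1}$ be the largest $\theta\in\{\theta_j,\theta_j/2,\theta_j/4,\dots\}$ satisfying

$$\phi_k(Y^{k,j},\theta)-\phi_k(X^{k,j},\theta)\le\frac{r-1}{2}\|H_k(X^{k,j})\|. \tag{6}$$

*Step 2.4:* Let $t_j$ be the largest $t\in\{1,1/2,1/4,\dots\}$ satisfying

$$\phi_k(Y^{k,j}+tD^{k,j},\theta_{j+1})-\phi_k(X^{k,j},\theta_{j+1})\le\frac{r-1}{2}\|H_k(X^{k,j})\|-\delta t^2\|D^{k,j}\|^2, \tag{7}$$

and put $X^{k,j+1}=Y^{k,j}+t_jD^{k,j}$.

**Step 3:** *Penalty update.* Let $\psi_k=\min_{0\le i\le k}\sigma(X^i)$. Put $\rho_{k+1}=\rho_k$ if

$$\|h(x^{k+1})\|\le\gamma\|h(x^k)\|\qquad\text{or}\qquad\sigma(X^{k+1})\le\gamma\psi_k, \tag{8}$$

and $\rho_{k+1}=10\rho_k$ otherwise. Increase $k$ by one and return to Step 1.

The convergence theorem takes the sequence $\{X^k\}$ as given. A separate statement, [6, Lemma 3], asserts that Step 2 always terminates. That statement needs a correction, which is our reason for introducing $\delta$.

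**Example 1** Let $f(x)=x_1^2$, $h(x)=x_2$ and $\Omega=[-2,2]^2$. Take $\delta=0$, $X^0=(1,0,0)$, $\epsilon_0=1$, $Q_{0,j}=I$ and $\varepsilon<2=\sigma(X^0)$. If $X^{0,j}=(\pm1,0,0)$, then $H_0(X^{0,j})=0$ and $Y^{0,j}=X^{0,j}$. The unconstrained minimizer $(\mp2,0,0)$ of the objective in (4) is feasible, so it equals $D^{0,j}$. Its norm exceeds $\epsilon_0$. For $\theta=\theta_j$ and $t=1$, both (6) and (7) read $0\le0$. Thus $X^{0,j+1}=-X^{0,j}$, and the inner loop never ends.

Any $\delta>0$ removes this behavior. Sufficient decrease conditions are a familiar device in IR methods (see, e.g., [4]), and the next proof follows the outline of [8] and [6, Lemmas 1 and 2].

**Proposition 1** *Let $\delta>0$, and fix $k$ with $x^k\in\Omega$. If the eigenvalues of the matrices $Q_{k,j}$ are bounded below by some $q>0$ independent of $j$, then Step 2 is well defined and terminates.*

*Proof* We drop the index $k$ from $F,H,\phi$ and the inner iterates. When $y\in\Omega$, problem (4) is strongly convex and has the feasible point $0$, so it has a unique solution. The next primal point lies in $\Omega$ by convexity. Since $\Omega$ is compact, Step 2.1 and the constraints in (4) bound $Y^j$ and $D^j$ independently of $j$. Hence all points $X^j$ and $Y^j+tD^j$, $t\in[0,1]$, lie in a fixed closed ball $B$.

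We have $H(Y^j)=0$ and $Y^j-X^j=(0,\rho_kH(X^j))$. As $F$ is Lipschitz on $B$, there is $\beta>0$ such that $F(Y^j)-F(X^j)\le\beta\|H(X^j)\|$ for all $j$. Therefore (6) holds whenever $\theta(\beta+1)\le(1+r)/2$. It follows that $\theta$ is halved only finitely often in total, and $\theta_j\ge\underline\theta$ for some $\underline\theta>0$.

The linear part of the objective in (4) is $\langle\nabla F(Y^j),D\rangle$. Comparison with $D=0$ thus gives $\langle\nabla F(Y^j),D^j\rangle\le-c\|D^j\|^2$, where $c=\frac12\min\{q,1/\rho_k\}$. The equality constraint says that $\nabla H(Y^j)^\top D^j=0$. By Taylor's formula on $B$, there is $C>0$, independent of $j$, such that

$$\phi(Y^j+tD^j,\theta_{j+1})-\phi(Y^j,\theta_{j+1})\le(Ct^2-\underline\theta ct)\|D^j\|^2\qquad\forall t\in[0,1].$$

Adding (6), we see that (7) holds for $t\le\min\{1,\underline\theta c/(C+\delta)\}$. So $t_j\ge\underline t$ for some $\underline t>0$. If the loop were infinite, $\theta_j$ would eventually equal a constant $\theta$. Each later iteration would reduce $\phi(X^j,\theta)$ by at least $\delta\underline t^2\epsilon_k^2$, although $\phi(\cdot,\theta)$ is bounded on $B$. □

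## 3 Convergence analysis

Denote by $y^k$, $M_k$ and $(d^k,u^k)$ the point $y$, the matrix $Q_{k,j}$ and the solution of the last subproblem (4) of outer iteration $k$. The case $\delta=0$ of the following result is [6, Theorem 2].

**Theorem 1** *Suppose that Algorithm 1, with any $\delta\ge0$, generates an infinite sequence $\{X^k\}$, and that $\{M_k\}$ is bounded. Then every limit point $\bar x$ of $\{x^k\}$ has the following properties.*

1. *If $\{\rho_k\}$ is bounded, $\bar x$ is stationary for (1).*
2. *If $\rho_k\to\infty$, $\bar x$ is stationary for the minimization of $\frac12\|h(x)\|^2$ over $\Omega$.*

*Proof* By Step 2.2, $x^{k+1}=y^k+d^k\in\Omega$ and $(d^k,u^k)\to0$. Substituting $u=\rho_k\nabla h(y^k)^\top d$ into the objective of (4) leaves a minimization in $d$ over the convex set $\Omega-y^k$. Its first-order condition at $d^k$, divided by $\rho_k$, is

$$\left\langle\frac{\nabla f(y^k)+M_kd^k}{\rho_k}+\nabla h(y^k)\Big(\frac{\lambda^k+u^k}{\rho_k}+h(y^k)\Big),\,z-x^{k+1}\right\rangle\ge0\quad\forall z\in\Omega. \tag{9}$$

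Since $\{\rho_k\}$ is nondecreasing, $1/\sqrt{\rho_k}$ tends to some $s\ge0$, and (5) gives $\lambda^k/\sqrt{\rho_k}\in\Lambda$ for $k\ge1$. Choose a subsequence along which $x^{k+1}\to\bar x$ and $\lambda^k/\sqrt{\rho_k}$ converges, say to $\mu$. Along it, $y^k\to\bar x$ and $M_kd^k\to0$, so (9) yields

$$\big\langle s^2\nabla f(\bar x)+\nabla h(\bar x)\big(s\mu+h(\bar x)\big),\,z-\bar x\big\rangle\ge0\quad\forall z\in\Omega. \tag{10}$$

If $\rho_k\to\infty$, then $s=0$ and (10) is assertion 2.

If $\{\rho_k\}$ is bounded, then $s>0$ and (8) holds for all large $k$. Either test in (8) implies

$$\|h(x^{k+1})\|\le\gamma\|h(x^k)\|+\frac{\psi_k-\psi_{k+1}}{1-\gamma}. \tag{11}$$

For the first test this is clear, as $\psi_{k+1}\le\psi_k$. Under the second, both $\psi_{k+1}$ and $\|h(x^{k+1})\|$ are at most $\sigma(X^{k+1})\le\gamma\psi_k$, so the fraction is at least $\psi_k\ge\|h(x^{k+1})\|$.

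The fraction tends to zero because $\{\psi_k\}$ is nonincreasing and nonnegative. Hence $\ell=\limsup_k\|h(x^k)\|$, which is finite by compactness of $\Omega$, satisfies $\ell\le\gamma\ell$. Thus $\ell=0$ and $h(\bar x)=0$. Dividing (10) by $s^2$ now gives (2) at $\bar x$ with multiplier $\mu/s$. □

**Remark 1** In [6], Proposition 1 introduces multipliers for the quadratic subproblem and derives a primal-dual system, and Proposition 2 estimates $\lambda^k/\rho_k$. Three limiting arguments follow: one for unbounded penalties, and two for bounded penalties, according to whether the residual test holds infinitely often along the chosen subsequence. Here the substitution leading to (9) makes the subproblem multipliers unnecessary, and (10) and (11) replace the second proposition and the three arguments. Of the residual we use only the inequality in (3). Its continuity and the description of its zeros are not needed.

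**Remark 2** Inequality (11) also closes a small gap. In case 1(b) of the proof in [6], the residual test is assumed to hold only finitely often within a subsequence $\mathcal K$. This gives $\|h(x^{k+1})\|\le\gamma\|h(x^k)\|$ for large $k\in\mathcal K$, but the contraction is then used for all large $k$. By contrast, (11) holds for all large $k$, whichever test is passed.

## 4 Conclusions

The global convergence theorem of [6] follows, under its original hypotheses, from the limit (10) and the recursion (11). The argument does not involve the merit function or the line search. It therefore covers every infinite outer sequence of the printed algorithm with $\{M_k\}$ bounded. It applies equally to the variant with $\delta>0$, whose inner loops terminate when their matrices are uniformly positive definite. We have not revisited the local results of [6, Sect. 5] on penalty boundedness and linear convergence.
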